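# The Round Complexity of Non-Convex Federated Optimization under the Pseudo-Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2024) introduced the heterogeneity-driven pseudo-Lipschitz constant $L_h$ to explain why local updates help on heterogeneous data. For general non-convex objectives, however, their guarantee is never better than that of mini-batch SGD. We study what any algorithm can achieve under their assumptions. Consider $N$ workers, $I$ stochastic gradients per worker and round, smoothness $L_g$, variance $\sigma^2$, gradient divergence $\zeta$ and initial gap $\mathcal F$. We give an algorithm that finds an $\epsilon$-stationary point in

$$
O\left(\frac{L_h\mathcal F}{\epsilon^2}\left[\frac{\sqrt{L_g/L_h}}{I}+\frac{\sigma^2}{NI\epsilon^2}+\sqrt{\min\left\{\frac{L_g}{L_h},\ \log\Big(2+\frac{\sigma^2}{I\epsilon^2}+\frac{\zeta}{\epsilon}\Big)\right\}}\ \right]\right)
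$$

rounds. Thus $L_h$ replaces $L_g$ even in the statistical term, enough local updates remove $L_g$ altogether, and $\zeta$ costs only the square root of a logarithm. We also prove lower bounds for all randomized algorithms. They show that every term is necessary, and that the logarithm cannot be removed for either $\sigma$ or $\zeta$. As a consequence, local updates provably outperform every mini-batch method on this non-convex class.

## 1 Introduction

In federated learning (FL), $N$ workers jointly solve

$$
\min_{x\in\mathbb R^d}\ f(x):=\frac1N\sum_{i=1}^N F_i(x),
$$

where worker $i$ sees only stochastic gradients of $F_i$. Between two communications, each worker computes $I$ such gradients. Mini-batch SGD evaluates them all at one point, while FedAvg (McMahan et al., 2017) uses them for $I$ successive local updates. A central question is when local updates save rounds, and how many.

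**The pseudo-Lipschitz condition has not yet answered this question.** Wang et al. (2024) measure, by a constant $L_h$, how far the average of the local gradients can be from the gradient at the averaged model. In their experiments, $L_g/L_h$ lies between about 8 and 340. Their non-convex theorem nevertheless requires the product of the local and global learning rates to be $O(1/(IL_g))$. It therefore certifies at best

$$
O\left(\frac{L_g\mathcal F}{\epsilon^2}\Big(1+\frac{\sigma^2}{NI\epsilon^2}\Big)\right) \tag{1}
$$

rounds, which mini-batch SGD also attains. They separate the two methods only for quadratics.

**The condition limits how fast curvature changes across scales.** We show that doubling a displacement changes the curvature of $f$ seen along it by only $O(L_h)$. A worker can therefore evaluate a gradient difference along a displacement stretched by a factor $s$, and divide the result by $s$. This divides its noise and its divergence by $s$, at the price of a curvature error $O(L_h\log s)$. Two levels of momentum reduce the price in rounds to $\sqrt{\log s}$.

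**Contributions.**

1. Under the assumptions of Wang et al., we give an algorithm with the round complexity in the abstract (Theorem 4.2, Corollary 4.3). It improves (1) by a factor between $\sqrt{L_g/L_h}$ and $L_g/L_h$.
2. We prove a lower bound for all randomized algorithms that matches this complexity, apart from the $\zeta$ inside the logarithm, whenever $\zeta$ or $\sigma/\sqrt I$ exceeds a constant multiple of $\epsilon$ (Theorem 4.4). No logarithm of $N$ is lost.
3. We show that the factor $\sqrt{\log\zeta}$ is also necessary when $N$ and $\zeta$ are large, even with exact gradients (Theorem 4.5).
4. We determine the complexity of the best mini-batch method, and hence the gain from local updates (Corollary 5.1).

## 2 Related Work

For general smooth objectives and identical workers, the better of a mini-batch method and a single-machine method is essentially optimal. This holds in the convex case (Woodworth et al., 2021) and the non-convex case (Woodworth, 2021), so a further gain needs more structure. Hessian similarity and third-order smoothness give such gains for convex objectives (Shamir et al., 2014; Patel et al., 2024; Patel et al., 2026; Tovmasyan et al., 2026).

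For non-convex objectives, Murata and Suzuki (2021) and Patel et al. (2022) exploit Hessian similarity through variance reduction. This requires smooth samples that can be evaluated at several points. We assume only bounded variance.

In sequential optimization, momentum with iterate averaging exploits regularity of the Hessian (Li and Lin, 2023; Cutkosky et al., 2023; Marumo and Takeda, 2024; Patitucci et al., 2025). The closest of these is Marumo and Takeda, whose deterministic analysis covers Hölder Hessians down to bounded oscillation. Our class allows the Hessian to oscillate by far more than $L_h$ (Section 5.2). Appendix A.1 lists the techniques that we borrow.

## 3 Preliminaries

Let $N\ge2$, let each $F_i$ be continuously differentiable, and let $f(0)-\inf f\le\mathcal F$. We use the four assumptions of Wang et al. (2024), with $0<L_h\le L_g$.

**Assumption 3.1 (Global Lipschitz gradient).** $\nabla f$ is $L_g$-Lipschitz.

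**Assumption 3.2 (Bounded variance).** A query of worker $i$ at $x$ uses a fresh independent sample and returns $g_i(x)$, with mean $\nabla F_i(x)$ and $\mathbb E\|g_i(x)-\nabla F_i(x)\|^2\le\sigma^2$.

**Assumption 3.3 (Bounded gradient divergence).** $\|\nabla F_i(x)-\nabla f(x)\|\le\zeta$ for all $i$ and $x$.

**Assumption 3.4 (Pseudo-Lipschitz condition).** For all $x_1,\dots,x_N$ with mean $\bar x$,

$$
\Big\|\frac1N\sum_i\nabla F_i(x_i)-\nabla f(\bar x)\Big\|^2\le\frac{L_h^2}{N}\sum_i\|x_i-\bar x\|^2 .
$$

In each round, every worker makes at most $I$ successive queries. The *ancestors* of a query are all queries of earlier rounds and the same worker's earlier queries in the current round. A query may depend arbitrarily on the answers to its ancestors and on shared randomness. The output $\hat x$ may depend on all answers.

Let $R^*$ be the least number of rounds for which, in every dimension, some algorithm achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ on every instance. Write

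$$
T_0=\frac{L_h\mathcal F}{\epsilon^2},\qquad \kappa=\frac{L_g}{L_h},\qquad a=\frac{\sigma^2}{I\epsilon^2},\qquad
\mathcal R(\Lambda)=T_0\left(\frac{\sqrt\kappa}{I}+\frac aN+\sqrt{\min\{\kappa,\Lambda\}}\right).
$$

The letters $c$, $C$ and asymptotic notation stand for absolute constants.

## 4 Main Results

All proofs are in Appendix A. We begin with two consequences of the pseudo-Lipschitz condition.

**Proposition 4.1.** Under Assumption 3.4, each $\nabla F_i-\nabla f$ is $\sqrt N L_h$-Lipschitz, and for all $x,u$,

$$
\|\nabla f(x+u)-2\nabla f(x)+\nabla f(x-u)\|\le 3L_h\|u\|. \tag{2}
$$

Inequality (2) places $\nabla f$ in the class of Zygmund (1945).

**The algorithm.** Local updates use an unbiased oracle $g_0$, of variance at most $\sigma_0^2$, for a function $F_0$ that satisfies

$$
\|\nabla(F_0-f)(x)-\nabla(F_0-f)(y)\|\le2\zeta_0+\tau\|x-y\|\quad\text{for all }x,y. \tag{3}
$$

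The main choice is $F_0=F_1$, with $(\sigma_0,\zeta_0,\tau)=(\sigma,\zeta,0)$. Let $\hat g(x)$ denote the average of $NI$ fresh gradients at $x$, with $I$ from each worker.

**Algorithm 1 (Stretched local momentum).** The parameters are integers $m$ and $T\ge 2m$, and a stretch $s\in\{1,2,4,\dots\}$. Set

$$
\lambda=m^2L_h,\qquad \gamma=\frac1{\lambda I^2},\qquad \eta=\frac1{64\lambda},\qquad x^0=v^0=0 .
$$

For $t=0,\dots,T-1$, run the following cycle with $x=x^t$ and $v=v^t$.

1. *Anchors.* Compute $b_0=\hat g(x)$ and $b_1=\hat g(x+v)$.

2. *Local updates on worker 1.* Let $\theta_k=(k+\frac12)/I$ and $c_k=x+\theta_kv$. With fresh samples at each evaluation, define
$$
h_k(u)=(1-\theta_k)b_0+\theta_kb_1+\frac{g_0(c_k+su)-g_0(c_k)}{s}.
$$
Start from $u_0=p_0=0$. For $k=0,\dots,I-1$, set
$$
\begin{aligned}
\Delta_k&=p_k-\gamma h_k(u_k+p_k/2), & u_{k+1}&=u_k+\Delta_k,\\
q_k&=p_k-\gamma h_k(u_k+\Delta_k/2), & p_{k+1}&=(1-1/I)\,q_k .
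\end{aligned}
$$
Put $w_k=c_k+u_k+\Delta_k/2$. Send $\bar w^t=\frac1I\sum_kw_k$ and $x^{t+1}=x+v+u_I$.

3. *Global momentum.* Set $z^t=v-\eta\,\hat g(\bar w^t)$ and $v^{t+1}=(1-1/m)z^t$.

Draw $t_0$ uniformly from $\{0,\dots,T-m\}$ and output $\hat x=\frac1m\sum_{t=t_0}^{t_0+m-1}\bar w^t$.

A cycle takes at most seven rounds, and each worker sends and receives $O(1)$ vectors in it.

**Theorem 4.2 (General non-convex objectives).** Suppose that Assumptions 3.1, 3.2 and 3.4 and condition (3) hold. There is an absolute constant $C_0$ such that, if $m^2\ge C_0\big(\kappa/I^2+\log_2(2s)+\tau/L_h\big)$, then

$$
\mathbb E\|\nabla f(\hat x)\|^2=O\Big(\frac{mL_h\mathcal F}{T}+\frac{\nu^2}{m}\Big),\qquad \nu^2:=\frac{\sigma^2}{NI}+\frac{\zeta_0^2+\sigma_0^2/I}{s^2}.
$$

**Corollary 4.3 (Upper bound).** If $T_0\ge1$, then

$$
R^*=O\big(\mathcal R(\log(2+a+\zeta/\epsilon))\big).
$$

If $\nabla F_1-\nabla f$ is $\tau$-Lipschitz, then $O\big(\mathcal R(\log(2+a)+\tau/L_h)\big)$ rounds suffice, without Assumption 3.3.

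**Every term is necessary.** The next two theorems hold for all randomized algorithms, with messages of any size. In both, $C$ is a sufficiently large absolute constant.

**Theorem 4.4 (Lower bound).** Let $T_0\ge C$. Then $R^*=\Omega\big(T_0(\sqrt\kappa/I+a/N)\big)$, even for identical workers. If also $a\ge1$ or $\zeta\ge C\epsilon$, then

$$
R^*=\Omega\big(\mathcal R(\log(2+a))\big).
$$

In all the instances used, each $\nabla F_i-\nabla f$ is $L_h$-Lipschitz.

**Theorem 4.5 (Dependence on the divergence).** Let $T_0\ge C$ and $X:=\min\{N,\zeta/\epsilon\}\ge(IT_0)^C$. Then, even for $\sigma=0$,

$$
R^*=\Omega\Big(T_0\sqrt{\min\{\kappa,\log X\}}\Big).
$$

Combining these bounds with Proposition 4.1 gives the following.

**Corollary 4.6 (Minimax complexity).** Let $T_0\ge C$, and suppose that $a\ge1$ or $\zeta\ge C\epsilon$.

1. If $\log(2+\zeta/\epsilon)=O(\log(2+a))$, or if $N\ge\zeta/\epsilon\ge(IT_0)^C$, then $R^*=\Theta\big(\mathcal R(\log(2+a+\zeta/\epsilon))\big)$.
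2. If $N=O(1)$, or if the class is restricted to instances in which each $\nabla F_i-\nabla f$ is $L_h$-Lipschitz, the complexity is $\Theta\big(\mathcal R(\log(2+a))\big)$, however large $\zeta$ is.
3. In all remaining cases, the bounds differ by a factor $O\big(\min\{\sqrt{\log(2+\zeta/\epsilon)},\,N^{1/4}\}\big)$.

The restriction in part 2 is the non-quadratic form of the value $L_h=\max_i\|A_i-A\|_2$ that Wang et al. use for quadratics with Hessians $A_i$ and mean Hessian $A$.

## 5 Discussions

### 5.1 Local updates versus mini-batch methods

Call an algorithm a *batch algorithm* if no query depends on an answer from the same round. This includes mini-batch SGD with any momentum or preconditioning at the server.

**Corollary 5.1.** For $T_0\ge C$, the round complexity of the best batch algorithm is $\Theta\big(T_0(\sqrt\kappa+a/N)\big)$.

With $\Lambda=\min\{\kappa,\log(2+a+\zeta/\epsilon)\}$, the guarantees compare as follows.

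| Method | Rounds divided by $T_0$ |
|---|---|
| Bound (1) for FedAvg and mini-batch SGD | $\kappa+\kappa a/N$ |
| Best batch algorithm | $\sqrt\kappa+a/N$ |
| Algorithm 1 | $\sqrt\kappa/I+\sqrt\Lambda+a/N$ |

When $a\le N$, local updates therefore gain a factor $\Omega(\min\{I,\sqrt{\kappa/\Lambda}\})$ over every batch algorithm. This order is exact in the regimes of Corollary 4.6(1). The gain survives until $\zeta/\epsilon$ or $a$ is exponential in $\kappa$. Theorem 4.5 shows that it does vanish for sufficiently large $N$ and $\zeta$, so a small $L_h$ alone does not guarantee it.

### 5.2 Where the logarithm comes from

A function that satisfies Assumption 3.4 need not be a quadratic plus an $O(L_h)$-smooth remainder. The function $\psi$ in Appendix A.5 has pseudo-Lipschitz constant $O(1)$, but its second derivative ranges from $0$ to $m^2$. Its curvature changes by about one unit per dyadic scale, and its derivative is bounded by $2^{O(m^2)}$. Noise or heterogeneity of size $2^{O(m^2)}$ can hide this curvature from a single worker. An accelerated method then pays a factor $m$, which is the square root of the logarithm of that size.

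### 5.3 Limitations

Algorithm 1 queries points far from its trajectory, so it uses the global form in which the assumptions are stated. Estimates of $L_h$ along a training run do not verify that form. Our lower bounds concern dimension-free guarantees and use very high dimension. We have not closed the gap in Corollary 4.6(3), and we report no experiments.

## 6 Conclusion

The pseudo-Lipschitz constant controls both the statistical cost and the communication cost of non-convex FL. Local updates can absorb the dependence on global smoothness. What remains is $L_h\mathcal F/\epsilon^2$ rounds, up to the statistical term and the square root of a logarithm, and neither of these can be removed in general.

## Appendix A Proofs

### A.1 Technical Novelty

The upper bound draws on several earlier ideas:

- Gradient correction comes from DANE (Shamir et al., 2014) and SCAFFOLD (Karimireddy et al., 2020).
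- Server momentum inside local steps appears in Karimireddy et al. (2021), and local computation is used for curvature by Bullins et al. (2021).
- The two evaluations per step form an extragradient update (Korpelevich, 1976) of the velocity.
- Quadrature and averaging inequalities are used in a similar way by Cutkosky et al. (2023) and Marumo and Takeda (2024).

We add the stretched gradient difference and a two-level energy argument that needs neither convexity nor restarts.

The lower bounds adapt the chain of Carmon et al. (2021). Bounded link derivatives follow Woodworth et al. (2021). Noise and smooth gating at the frontier of a chain follow Arjevani et al. (2023), and the parity split follows Arjevani and Shamir (2015). Random rotation and radial truncation follow Woodworth and Srebro (2016) and Carmon et al. (2020). We add a multiscale link, a block oracle whose progress is counted deterministically, and the worker-specific bases of Appendix A.7.

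### A.2 Proof of Proposition 4.1

Let $k=\lfloor N/2\rfloor$. Place $k$ points at $x+u$, another $k$ at $x-u$, and any remaining point at $x$. Average the vector in Assumption 3.4 over the $N$ cyclic assignments of points to workers. The result is $k/N$ times the second difference in (2), and its norm is at most $L_h\sqrt{2k/N}\|u\|$. Since $\sqrt{2N/k}\le\sqrt6$, this proves (2).

Assumption 3.4 is preserved by mollification, so for the Lipschitz claim we may assume that the $F_i$ are smooth. Take $x_i=x+tu$ and $x_j=x-tu/(N-1)$ for $j\ne i$. Letting $t\to0$ gives

$$
\frac{\|(\nabla^2F_i(x)-\nabla^2f(x))u\|}{N-1}\le\frac{L_h\|u\|}{\sqrt{N-1}}. \qquad\blacksquare
$$

### A.3 Additional Lemmas for the Upper Bound

Put $H=3L_h$.

**Lemma A.1.** Inequality (2) implies the following.

(a) For $\theta\in[0,1]$, $\ \|\nabla f(x+\theta u)-(1-\theta)\nabla f(x)-\theta\nabla f(x+u)\|\le\frac H2\|u\|$.

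(b) If $s$ is a power of two, then

$$
\Big\|\frac{\nabla f(x+su)-\nabla f(x)}s-\big(\nabla f(x+u)-\nabla f(x)\big)\Big\|\le\frac H2\|u\|\log_2s .
$$

(c) $f(x+u/2)-f(x-u/2)\le\langle\nabla f(x),u\rangle+\frac H8\|u\|^2$.

(d) If $x_1,\dots,x_n$ have mean $\bar x$ and path length $P=\sum_j\|x_{j+1}-x_j\|$, then $\|\frac1n\sum_j\nabla f(x_j)-\nabla f(\bar x)\|\le\frac H2P$.

*Proof.* (a) Call the vector $e(\theta)$ and let $E=\max_\theta\|e(\theta)\|$. For $\theta\le1/2$, inequality (2) gives $\|e(2\theta)-2e(\theta)\|\le H\|u\|/2$. The case $\theta\ge1/2$ is symmetric. Hence $E\le E/2+H\|u\|/4$.

(b) By (2), doubling $s$ changes the difference quotient by at most $H\|u\|/2$.

(c) The left side equals $\int_0^{1/2}\langle\nabla f(x+tu)+\nabla f(x-tu),u\rangle\,dt$. Apply (2).

(d) For $n$ a power of two, use induction on the two halves of the path. Their means are within distance $P$, so merging them costs at most $HP/4$ by (2). Their own errors average to at most $HP/4$. Repeating points extends the bound to dyadic weights, and continuity extends it to all weights. ∎

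**Lemma A.2 (One cycle).** Assume the conditions of Theorem 4.2. Fix a cycle, condition on $(x,v)$, drop the index $t$, and write $x^+=x^{t+1}$. Define $U\ge0$ by

$$
\frac{U^2}{I^2}=\|p_I\|^2+\frac1I\sum_k\|q_k\|^2+\sum_k\|\Delta_k-p_k\|^2 .
$$

Then $\bar w$ is within $\|v\|+2U$ of both $x$ and $x^+$, and

$$
\mathbb E\Big[f(x^+)+32\lambda\|z\|^2+\frac\lambda{16}U^2\Big]\le f(x)+(32\lambda+CL_h)\|v\|^2+\frac{C\nu^2}{\lambda}, \tag{4}
$$

where $C$ does not depend on $C_0$.

*Proof.* Let $\ell=\frac H2\log_2s+\tau$. For large $C_0$ we have $\gamma(L_g+\tau)\le1$ and $4\ell+H\le\lambda/16$. Write $h_k'$ and $h_k$ for the first and second evaluations at step $k$, and $\xi_k'$ and $\xi_k$ for their fresh noise. Each noise is conditionally centered and has second moment at most $2\sigma_0^2/s^2$. In particular, $\mathbb E\langle\xi_k,\Delta_k\rangle=0$.

*Step 1: the local path.* Since $\sum_{k<I}\|p_k\|^2\le\sum_k\|q_k\|^2$, we have

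$$
\sum_k\|\Delta_k\|^2\le\frac{2U^2}{I},\qquad \sum_k\|\Delta_k\|\le2U. \tag{5}
$$

The points $x+kv/I+u_k$ therefore form a path from $x$ to $x^+$ of length at most $\|v\|+2U$. The midpoints of its edges are the $w_k$. This proves the claim about $\bar w$.

Telescoping gives $\gamma\sum_kh_k=\sum_k(p_k-q_k)=-p_I-\frac1I\sum_kq_k$. Hence

$$
\Big\|\frac1I\sum_kh_k\Big\|\le\sqrt2\,\lambda U. \tag{6}
$$

*Step 2: local dissipation.* By (3) and Assumption 3.1,

$$
\|\Delta_k-q_k\|=\gamma\|h_k-h_k'\|\le\tfrac12\|\Delta_k-p_k\|+\gamma\big(2\zeta_0/s+\|\xi_k-\xi_k'\|\big).
$$

Insert this into the identity

$$
2\gamma\langle h_k,\Delta_k\rangle=\|p_k\|^2-\|q_k\|^2+\|\Delta_k-q_k\|^2-\|\Delta_k-p_k\|^2 .
$$

Sum over $k$, using $p_0=0$ and $\|p_{k+1}\|^2\le(1-1/I)\|q_k\|^2$. This gives

$$
\mathbb E\sum_k\langle h_k,\Delta_k\rangle\le-\frac\lambda4\mathbb EU^2+O\Big(\gamma I\,\frac{\zeta_0^2+\sigma_0^2}{s^2}\Big)\le-\frac\lambda4\mathbb EU^2+O\Big(\frac{\nu^2}{\lambda}\Big). \tag{7}
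$$

*Step 3: the change in $f$.* Put

$$
\rho=\|b_0-\nabla f(x)\|+\|b_1-\nabla f(x+v)\|+\tfrac H2\|v\|+2\zeta_0/s,
$$

so that $\mathbb E\rho^2=O(\nu^2+H^2\|v\|^2)$. Lemma A.1(a,b), (3) and (5) give

$$
\|h_k-\xi_k-\nabla f(w_k)\|\le\rho+2\ell U. \tag{8}
$$

Lemma A.1(d) gives

$$
\Big\|\frac1I\sum_k\nabla f(w_k)-\nabla f(\bar w)\Big\|\le\frac H2\|v\|+HU. \tag{9}
$$

Apply Lemma A.1(c) to each edge $v/I+\Delta_k$ of the path, and then use (5) and (9). We obtain

$$
f(x^+)-f(x)\le\langle\nabla f(\bar w),v\rangle+\sum_k\langle\nabla f(w_k),\Delta_k\rangle+2H\|v\|^2+HU^2 .
$$

By (8), replacing $\nabla f(w_k)$ with $h_k$ in the sum costs at most $\mathbb E[2U\rho+4\ell U^2]$ in expectation. Using (7) and $2U\rho\le\lambda U^2/16+16\rho^2/\lambda$, we get

$$
\mathbb E f(x^+)-f(x)\le\mathbb E\langle\nabla f(\bar w),v\rangle-\frac\lambda8\mathbb EU^2+O\Big(H\|v\|^2+\frac{\nu^2}\lambda\Big). \tag{10}
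$$

*Step 4: global momentum.* By (6), (8) and (9),

$$
\|\nabla f(\bar w)\|\le2\lambda U+2\rho+\Big\|\frac1I\sum_k\xi_k\Big\| .
$$

Thus $\mathbb E\|\hat g(\bar w)\|^2\le8\lambda^2\mathbb EU^2+O(\nu^2+H^2\|v\|^2)$. Finally,

$$
32\lambda(\|z\|^2-\|v\|^2)=-\langle\hat g(\bar w),v\rangle+\frac{\|\hat g(\bar w)\|^2}{128\lambda}.
$$

Take expectations and add (10). The inner products cancel, which proves (4). ∎

### A.4 Proof of Theorem 4.2 and Corollary 4.3

For large $C_0$, the constant in (4) satisfies $CL_h\le16\lambda/m$. With $z^{-1}=0$, it follows that

$$
(32\lambda+CL_h)\|v^t\|^2\le(32\lambda-16\lambda/m)\|z^{t-1}\|^2 .
$$

Summing (4) over the cycles gives

$$
V:=\frac1T\sum_{t<T}\mathbb E\big[\|z^t\|^2+U_t^2\big]=O\Big(\frac m\lambda\Big(\frac{\mathcal F}T+\frac{\nu^2}\lambda\Big)\Big).
$$

Let $W=\{t_0,\dots,t_0+m-1\}$. Since $\eta\hat g(\bar w^t)=v^t-v^{t+1}-z^t/m$,

$$
\frac1m\sum_{t\in W}\hat g(\bar w^t)=64mL_h\Big(v^{t_0}-v^{t_0+m}-\frac1m\sum_{t\in W}z^t\Big).
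$$

The index $t_0$ is uniform on at least $T/2$ values, so this vector has second moment $O(m^2L_h^2V)$. Replacing $\hat g$ by $\nabla f$ changes it by a martingale average with second moment at most $\nu^2/m$.

The path through $(\bar w^t)_{t\in W}$ has length at most $2\sum_{t\in W}(\|v^t\|+2U_t)$. By Lemma A.1(d), passing to $\nabla f(\hat x)$ adds an error with second moment $O(m^2L_h^2V)$. Therefore

$$
\mathbb E\|\nabla f(\hat x)\|^2=O\Big(m^2L_h^2V+\frac{\nu^2}m\Big)=O\Big(\frac{mL_h\mathcal F}T+\frac{\nu^2}m\Big).
$$

For the corollary, let $s\ge1$ be the least power of two with $\zeta_0^2+\sigma_0^2/I\le s^2\epsilon^2$. Then $\nu^2\le\epsilon^2(1+a/N)$. It suffices to take

$$
m=\Theta\Big(\frac{\sqrt\kappa}I+\frac aN+\sqrt{\log_2(2s)+\tau/L_h}\Big),\qquad T=\Theta(mT_0).
$$

Use the best of three choices in (3):

- $F_0=F_1$, with $(\sigma_0,\zeta_0,\tau)=(\sigma,\zeta,0)$;
- $F_0=F_1$, with $(\sigma_0,\zeta_0,\tau)=(\sigma,0,\tau)$;
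- $F_0=0$, with $(\sigma_0,\zeta_0,\tau)=(0,0,L_g)$.

The last choice gives the cap $\sqrt\kappa$. ∎

### A.5 Additional Lemmas for the Lower Bounds

From here on, we reuse the letters of Algorithm 1. Fix integers $n\ge m\ge5$ and put

$$
A=2^{m^2+4},\qquad \omega=2^{-m^2-1},\qquad \mu=1/544 .
$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, even and nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Define $\phi_r(t)=\int_0^t\chi(u/r)\,du$. Then $\phi_r(t)=t$ for $|t|\le r$, and everywhere $|\phi_r|\le2r$ and $|\phi_r''|=O(1/r)$.

For a function $g$, let $\mathcal J(g)$ be the least constant such that

$$
\|\mathbb E\nabla g(Z)-\nabla g(\mathbb EZ)\|\le\mathcal J(g)\,\mathrm{sd}(Z),\qquad \mathrm{sd}(Z)^2=\mathbb E\|Z-\mathbb EZ\|^2,
$$

for every finitely supported $Z$. Identical workers with objective $g$ satisfy Assumption 3.4 with constant $\mathcal J(g)$, for every $N$.

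**The link.** Define the even convex function $\psi$ by $\psi(0)=0$ and

$$
\psi'=\sum_{k=1}^{m^2}\big(\phi_{2^k}-\phi_{2^{-k}}\big).
$$

Then $0\le\psi''\le m^2$ and $|\psi'|\le A/4$. Moreover, $\psi=0$ on $[-2\omega,2\omega]$, and $\psi'(t)\ge m^2t-2$ on $[0,1]$.

If $Z$ is real with standard deviation $\varsigma$, then $|\mathbb E\phi_r(Z)-\phi_r(\mathbb EZ)|=O(\min\{r,\varsigma^2/r\})$. The sum of these bounds over dyadic $r$ is $O(\varsigma)$. Hence $\mathcal J(\psi)=O(1)$, uniformly in $m$.

**The chain.** Fix a smooth $\Upsilon:\mathbb R\to[0,1]$ that equals $0$ on $[-1,1]\cup[5,\infty)$ and $1$ on $(-\infty,-2]\cup[2,4]$. Put

$$
G(y)=m\,\psi\Big(\frac{5-y_1}m\Big)+\sum_{j=2}^n\psi(y_{j-1}-y_j)-\sum_{j=1}^n\int_0^{y_j}\Upsilon .
$$

Then $\|\nabla G\|_\infty\le A$ and $G(0)-\inf G\le17n$. For $j\ge2$,

$$
\partial_jG(y)=0\quad\text{if }|y_l|\le\omega\text{ for all }l\le n\text{ with }|l-j|\le1. \tag{11}
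$$

**Lemma A.3.** If $y_n<2$, then $\|\nabla G(y)+\mu y\|\ge\sqrt m/33$.

*Proof.* Let $q_1=\psi'((5-y_1)/m)$, let $q_j=\psi'(y_{j-1}-y_j)$ for $2\le j\le n$, and let $q_{n+1}=0$. Then

$$
\partial_jG=q_{j+1}-q_j-\Upsilon(y_j).
$$

Let $k$ be the last index with $y_k>4$, or $0$ if there is none. Put $Q=\max_{j>k}q_j$. We find an interval $W\subseteq(k,n]$ with $|W|\le17m$ and $\sum_W\partial_jG\le-m/4$.

*Case $Q\le m/2$.* Since $\psi'(1/m)\ge m-2>m/2$, we have $k\ge1$ and $y_{j-1}-y_j<1/m$ for $k<j\le n$. As $y_n<2$, the interval $W=(k,k+m]$ lies in the chain, and $\Upsilon(y_j)=1$ on it. Also $q_{k+1}\ge0$. The sum is at most $Q-m\le-m/2$.

*Case $Q>m/2$.* Choose $j_0>k$ with $q_{j_0}=Q$. If $q_{j_1}\le m/4$ for some $j_1\in(j_0,j_0+17m]$, take $W=[j_0,j_1)$. Otherwise $j_0+17m\le n$, and $y_j$ drops by more than $1/(4m)$ at each step of $W=[j_0,j_0+17m)$. At most $16m$ of these values lie in $(-2,2)$, so $\sum_W\Upsilon(y_j)\ge m$. By maximality of $Q$, the sum of partial derivatives is at most $-m$.

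Finally, $y_j\le4$ on $W$, so $\sum_W(\partial_jG+\mu y_j)\le-m/8$. Cauchy–Schwarz completes the proof. ∎

**The objective.** Let $\mathcal Z\subseteq\mathbb R^d$ consist of $n$ blocks of $B$ coordinates $x_{j,b}$. Let $M=2m^2A/\mu$, and let $\varrho\ge Cm^2A\sqrt n$ with $C$ large. Define $\alpha(x)=\chi(\|x\|/\varrho)$ and

$$
y_j(x)=\frac1B\sum_{b=1}^B\phi_M\big(\sqrt B\,\alpha(x)x_{j,b}\big),\qquad f_0(x)=G(y(x))+\frac\mu2\|x\|^2 .
$$

We also write $G(y(x))=\Phi(\alpha(x)x)$, where $\Phi$ is $G$ composed with the block averages.

**Lemma A.4.** The function $f_0$ is $O(m^2)$-smooth, with $\mathcal J(f_0)=O(1)$ and $f_0(0)-\inf f_0\le17n$. If $y_n(x)<2$, then $\|\nabla f_0(x)\|\ge\sqrt m/165$. The same holds for $B=1$ with $\phi_M$ replaced by the identity.

*Proof.* We first prove a composition rule. Let $g$ be $L$-smooth with $L\ge1$ and $\|\nabla g\|\le A'$. Let $Y$ have a Jacobian of norm $O(1)$ and Lipschitz constant $O(1/(A'L))$. Then $g\circ Y$ is $O(L)$-smooth, and we claim that $\mathcal J(g\circ Y)=O(1+\mathcal J(g))$.

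Let $\varsigma=\mathrm{sd}(Z)$. Freezing the Jacobian at $\mathbb EZ$ costs $O(\varsigma)$. Replacing $\mathbb E\nabla g(Y(Z))$ by $\nabla g(\mathbb EY(Z))$ costs $O(\mathcal J(g)\varsigma)$. Since $\|\mathbb EY(Z)-Y(\mathbb EZ)\|=O(\varsigma^2/(A'L))$, the last replacement costs $O(\min\{A',\varsigma^2/A'\})=O(\varsigma)$. This proves the claim.

Apply the rule to each term of $G$ and the block averages, whose Jacobian is $O(1/M)$-Lipschitz. The terms form three families: odd links, even links and integrals. Within a family they use disjoint variables, so the smoothness and the constant $\mathcal J$ of their sum are at most the largest of the individual values. Thus $\Phi$ is $O(m^2)$-smooth, $\mathcal J(\Phi)=O(1)$ and $\|\nabla\Phi\|\le A\sqrt n$. Apply the rule again with $Y(x)=\alpha(x)x$. The quadratic term does not affect $\mathcal J$, and the bound on the gap is inherited from $G$.

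If $\|x\|>\varrho$, then $\|\nabla f_0(x)\|\ge\mu\varrho-O(A\sqrt n)\ge\sqrt m$. Otherwise, with $t=\sqrt Bx_{j,b}$,

$$
\sqrt B\,\partial_{j,b}f_0(x)=\phi_M'(t)\,\partial_jG+\mu t .
$$

We have $|\partial_jG+\mu\phi_M(t)|\le5|\phi_M'(t)\partial_jG+\mu t|$. Indeed, the two absolute values agree for $|t|\le M$. For $|t|>M$, the first is at most $5\mu M/2$ and the second is at least $\mu M/2$. Averaging over $b$ gives $\|\nabla G(y)+\mu y\|\le5\|\nabla f_0(x)\|$, and Lemma A.3 applies. For the last statement of the lemma, omit the block layer. ∎

**Lemma A.5 (Random rotation).** Suppose that every oracle answer at $x$ has the form $\beta x+\tilde g$, where $\beta$ is a scalar and $\tilde g$ lies in a subspace $\mathcal Z$ of fixed dimension $p$. Fix $R$, $\varrho$ and $\delta_0>0$, and rotate the instance by a Haar-distributed orthogonal matrix $O$. For all sufficiently large $d$, every $R$-round algorithm has the following property with probability at least $1/2$.

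In unrotated coordinates, every query $x$ with $\|x\|\le2\varrho$ has $P_{\mathcal Z}x$ within $\delta_0$ of the span of the vectors $\tilde g$ returned to its ancestors. Here $P$ denotes orthogonal projection, and the output counts as a final query.

*Proof.* Fix the random seeds and one query. That query and its ancestors can be simulated by at most $Q=2NIR+1$ adaptive products of the forms $O^\top x$ and $O\tilde g$. Let $\mathcal S$ be the span of the $\tilde g$ used so far. Let $E$ be the span of $\mathcal S$ and the results $O^\top x$. By invariance of Haar measure, conditionally on the history, $O$ is known on $E$ and is a uniformly random isometry from $E^\perp$ to $(OE)^\perp$.

Put $\mathcal H=\mathcal Z\cap\mathcal S^\perp$ and consider

$$
\operatorname{tr}(P_EP_{\mathcal H})=\operatorname{tr}(P_EP_{\mathcal Z})-\dim\mathcal S .
$$

A product $O^\top x$ adds to $E$ at most one direction, which is uniform in $E^\perp$. It raises this quantity by at most $p/(d-Q)$ in expectation. A product $O\tilde g$ cannot raise it.

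The unrotated query lies in $E$ once it has been multiplied. Its squared projection on $\mathcal H$, counted only when its norm is at most $2\varrho$, therefore has expectation at most $4\varrho^2Qp/(d-Q)$. Apply Markov's inequality and a union bound over queries. ∎

Below we work on this event, with $\delta_0$ as small as needed.

**Scaling.** Each instance below has pseudo-Lipschitz constant $O(1)$, smoothness $O(m^2)$ and gap $O(n)$. Its gradient norm is at least $\sqrt m/330$ when $y_n<2$. Replace $F_i(x)$ by

$$
c_0L_hr^2F_i(x/r),\qquad r=\frac{660\,\epsilon}{c_0L_h\sqrt m},
$$

where $c_0$ is a small constant. The required bounds $L_h$, $L_g$ and $\mathcal F$ then hold if

$$
5\le m\le5\sqrt\kappa,\qquad n=\lfloor cmT_0\rfloor . \tag{12}
$$

Gradients are multiplied by $O(\epsilon)$, and points with $y_n<2$ now have gradient norm at least $2\epsilon$. If the output has $y_n<2$ on the event of Lemma A.5, then $\mathbb E\|\nabla f(\hat x)\|^2\ge2\epsilon^2$ for some fixed rotation, and the algorithm fails.

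### A.6 Proof of Theorem 4.4 and Corollary 5.1

**Identical workers.** Let $F_i=f_0$ and $B=\lceil4M/\omega\rceil S$, for an integer $S\ge1$. The *level* of $x$ is the largest $j$ with $|y_j(x)|>\omega$, or $0$ if there is none. At level $j$, property (11) shows that $\nabla\Phi(\alpha(x)x)$ is supported on blocks $1,\dots,j+1$.

The oracle keeps one uniformly random coordinate of $\nabla\Phi$ in block $j+1$, multiplies it by $B$, and sets the rest of that block to zero. It then applies the chain rule and adds $\mu x$. This oracle is unbiased and has variance $O(BA^2)$. After scaling, its variance is at most $\epsilon^22^{C_1m^2}S$ for an absolute constant $C_1$.

*Claim: for $j\ge1$, a query of level at least $j$ has at least $S$ ancestors of level exactly $j-1$.*

Among the query and its ancestors, choose one of level at least $j$ whose own ancestors all have lower level. No coordinate beyond block $j$ has been revealed to it, so its level is $j$. If fewer than $S$ coordinates of block $j$ had been revealed, we would have $|y_j|\le2MS/B+\delta_0\le\omega$. Each ancestor reveals at most one such coordinate, and only if its level is $j-1$. This proves the claim. With $S=1$, the same argument applies to the exact oracle.

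Within one round, a worker can use only its own answers. By the claim, the highest level rises by at most $1+I/S$ per round. An output of level $n$ therefore requires

$$
NIR\ge nS\qquad\text{and}\qquad R(1+I/S)\ge n-1 . \tag{13}
$$

We apply (12) and (13) in three ways.

1. The exact oracle with $m=\lfloor5\sqrt\kappa\rfloor$ gives $R=\Omega(T_0\sqrt\kappa/I)$.
2. The choice $m=5$, $S=\lfloor2^{-25C_1}aI\rfloor$ gives $R=\Omega\big(T_0(a/N+\min\{1,a\})\big)$. If this $S$ is zero, then $a=O(1/I)$ and the same bound follows from item 1.
3. If $a\ge2^{25C_1}$, take $S=I$ and $m=\lfloor\min\{5\sqrt\kappa,\sqrt{\log_2(a)/C_1}\}\rfloor$. This gives $R=\Omega(T_0\sqrt{\min\{\kappa,\log a\}})$.

**Heterogeneous workers.** It remains to show that $R=\Omega(T_0)$ when $\zeta\ge C\epsilon$. Take $m=5$, $B=1$ and exact oracles. For $j\ge2$, put

$$
\Gamma_j(y)=\psi(y_{j-1}-y_j)\Big(1-\frac4{\omega^2}\sum_{k\ge j}(|y_k|-\omega/2)_+^2\Big)_+^2 .
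$$

On $[-2M,2M]^n$, each $\Gamma_j$ has an $O(1)$-bounded and $O(1)$-Lipschitz gradient. It is nonnegative, and it is positive only at level $j-1$. At any point, at most one $\nabla\Gamma_j$ is therefore nonzero. The sums $\Gamma_{\rm odd}$ and $\Gamma_{\rm even}$ satisfy the same $O(1)$ bounds.

Split the workers into groups of sizes $N_1=\lfloor N/2\rfloor$ and $N_2=N-N_1$. In the definition of $f_0$, replace $G$ for the two groups by

$$
G-\Gamma_{\rm odd}+\frac{N_2}{N_1}\Gamma_{\rm even}\qquad\text{and}\qquad G-\Gamma_{\rm even}+\frac{N_1}{N_2}\Gamma_{\rm odd}.
$$

The average objective is $f_0$, and the divergence is $O(1)$, which becomes $O(\epsilon)$ after scaling. Every $F_i$ is $O(1)$-smooth. After scaling, this gives Assumption 3.4 and the $L_h$-Lipschitz bound on $\nabla F_i-\nabla f$.

Suppose that $|y_k|\le\omega/2$ for all $k\ge j$. Then only the link $\psi(y_{j-1}-y_j)$ can reveal a coordinate $k\ge j$, and $\Gamma_j$ cancels this link for one of the groups. Each worker is thus blocked at every second index from $2$ or $3$ onward. A round reveals at most two new coordinates, so $2R\ge n$. This proves Theorem 4.4.

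**Batch algorithms.** On identical workers, a batch algorithm can be simulated by $NI$ workers that make one query per round. The first statement of Theorem 4.4 then gives the lower bound in Corollary 5.1. Algorithm 1 with $F_0=0$ is a batch algorithm and attains it. ∎

### A.7 Proof of Theorem 4.5

Each worker withholds one coordinate of a newly reached block. As long as that coordinate is missing from its queries, it reveals the following block only one coordinate at a time. The resulting errors point mostly in directions that are orthogonal across workers, so Assumption 3.4 is preserved.

**Construction.** Choose

$$
\varrho=(nI2^{m^2})^{C_2},\qquad K=\varrho^{C_3},\qquad \delta=K^{-C_4},
$$

where $C_2,C_3,C_4$ are sufficiently large absolute integers, fixed in this order. Assume that $N\ge\delta^{-6}$.

Let $\mathcal Z$ be the orthogonal sum of $n$ blocks. Block $j$ is the orthogonal sum $\mathbb Re_j\oplus V_{j,1}\oplus\dots\oplus V_{j,N}$, where $\|e_j\|=1$ and $\dim V_{j,i}=K-1$. Put $V_i=\bigoplus_jV_{j,i}$. We use the version of $f_0$ with $y_j(x)=\alpha(x)\langle e_j,x\rangle$.

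Fix a worker $i$ and suppress its index. Choose an orthonormal basis $e_{j,1},\dots,e_{j,K}$ of $\mathbb Re_j\oplus V_{j,i}$ with $e_j=K^{-1/2}\sum_ke_{j,k}$. Write $t_{j,k}=\langle e_{j,k},x\rangle$ and define

$$
\hat y_j=\frac{\alpha(x)}{\sqrt K}\sum_{k<K}t_{j,k},\qquad
\Xi_j=\sum_{k=1}^{K-2}\frac{K-1-k}{\sqrt K}\,\phi_\delta(t_{j,k+1}-t_{j,k}).
$$

Set $\chi_1=0$, and $\chi_j=\prod_{l\le n,\,|l-j|\le1}\chi(Kt_{l,K})$ for $j\ge2$. The worker has an exact oracle for

$$
F_i(x)=G(\tilde y)+\frac\mu2\|x\|^2,\qquad \tilde y_j=\hat y_j-\alpha\chi_j\Xi_j .
$$

We have $|\Xi_j|\le2K^{3/2}\delta$ and $\nabla\Xi_j\in V_i$. Moreover, for $2\le k<K$,

$$
\frac{\partial\Xi_j}{\partial t_{j,k}}=\frac1{\sqrt K}\quad\text{if }|t_{j,k-1}|,\,|t_{j,k}|,\,|t_{j,k+1}|\le\delta/2 . \tag{14}
$$

**Verification of the assumptions.** Write $F_i=f_0+D_i+E_i$, where

$$
D_i=G(\hat y)-G(y),\qquad E_i=G(\tilde y)-G(\hat y).
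$$

The first three derivatives of $G$ are bounded by $\varrho^{O(1)}$. Hence $D_i$ and its first two derivatives are bounded by $\varrho^{O(1)}/\sqrt K\le10^{-3}$. Also $|E_i|\le K^{O(1)}\delta\le1$.

Decompose $\nabla E_i=u_i+r_i$, where

$$
\begin{aligned}
u_i&=-\alpha\sum_j\chi_j\,\partial_jG(\tilde y)\,\nabla\Xi_j\ \in V_i,\\
r_i&=\sum_j\big(\partial_jG(\tilde y)-\partial_jG(\hat y)\big)\nabla\hat y_j-\sum_j\partial_jG(\tilde y)\,\Xi_j\,\nabla(\alpha\chi_j).
\end{aligned}
$$

Then $\|u_i\|\le K^{O(1)}\le1/\delta$ and $\|r_i\|\le K^{O(1)}\delta\le10^{-3}/K$. Both fields have Lipschitz constant at most $K^{O(1)}/\delta\le\delta^{-2}$.

We claim that $r_i$ vanishes outside

$$
\Omega_i=\{x:\ \|x\|\le2\varrho,\ \|P_{V_i}x\|\ge1/K\}.
$$

This is clear for $\|x\|>2\varrho$. Suppose that $\|P_{V_i}x\|<1/K$. If $\chi_j(x)\ne0$, then $|\langle e_l,x\rangle|\le3/\sqrt K$ for $|l-j|\le1$, and so $|\hat y_l|,|\tilde y_l|\le\omega$. By (11), $\partial_jG$ vanishes on the segment from $\hat y$ to $\tilde y$. Thus $E_i=0$ and $u_i=0$ on this open set, which proves the claim.

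Take arbitrary points $x,x_1,\dots,x_N$ and put $\varsigma^2=\frac1N\sum_i\|x_i-x\|^2$. We bound $\frac1N\sum_i(\nabla E_i(x_i)-\nabla E_i(x))$ in three parts.

- The $V_i$ are orthogonal, so the fields $u_i$ contribute at most $\delta^{-2}\varsigma/\sqrt N\le\varsigma$.
- By orthogonality again, $x$ is within $1/(2K)$ of at most $36\varrho^2K^2$ sets $\Omega_i$. By Cauchy–Schwarz, the corresponding $r_i$ contribute at most $6\varrho K\delta^{-2}\varsigma/\sqrt N\le\varsigma$.
- For every other $i$, we have $r_i(x)=0$ and $\|r_i(x_i)\|\le\|x_i-x\|$. These terms contribute at most $\varsigma$.

Taking $x=\bar x$ and using Lemma A.4 proves Assumption 3.4 with constant $O(1)$. Taking all $x_i$ equal proves that $f$ is $O(m^2)$-smooth. The gap is $O(n)$ and the divergence is $O(1/\delta)$. Finally, $\|\nabla f-\nabla f_0\|\le3\cdot10^{-3}$, so $\|\nabla f(x)\|\ge\sqrt m/330$ whenever $y_n(x)<2$.

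**Progress per round.** Suppose that the vectors $\tilde g$ of earlier rounds lie in blocks $1,\dots,J$. We show by induction on $l$ that the first $l$ such vectors of a given worker in the next round lie in the span of

$$
\text{blocks }1,\dots,J,\qquad \{e_{J+1,k}:k<K\},\qquad \{e_{J+2,k}:k\le l\}.
$$

Consider query $l+1$. If its norm exceeds $2\varrho$, it returns $\mu x$. Otherwise, by Lemma A.5, its component in $\mathcal Z$ orthogonal to this span has norm at most $\delta_0$.

The gates $\chi(Kt_{j,K})$ with $j>J$ are then locally equal to $1$, so no direction $e_{j,K}$ with $j>J$ enters $\tilde g$. For $j\ge J+2$,

$$
|\tilde y_j|\le2\varrho\sqrt{I/K}+\delta_0+2K^{3/2}\delta\le\omega .
$$

By (11), $\partial_jG(\tilde y)=0$ for $j>J+2$. In block $J+2$, identity (14) cancels the coefficient of $e_{J+2,k}$ for $l+2\le k<K$. This completes the induction.

A round therefore reveals at most two new blocks, and success requires $2R\ge n$.

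**Choice of $m$.** After the scaling (12), the construction needs only $X\ge(IT_02^{m^2})^{C_5}$ for an absolute constant $C_5$. Under the hypotheses of the theorem we may take

$$
m=\Big\lfloor\min\Big\{5\sqrt\kappa,\ \sqrt{\log_2(X)/(2C_5)}\Big\}\Big\rfloor\ge5 .
$$

Then $R\ge n/2=\Omega(mT_0)$, as claimed. ∎
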